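\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\shape}{shape}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\EV}{E}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{example}{\par\medskip\textit{Example: }}{\par\medskip}

\begin{document}

\title{On Non-Coherent and Partially Coherent Multiplicative Matrix Channels over Finite Chain Rings}
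\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of the matrix channel $Y=AX$ over a finite chain ring is known when the receiver is given the transfer matrix $A$. This paper treats a receiver that lacks the top $h$ digits of every entry of $A$, a model that includes the coherent and the non-coherent channels. A capacity formula is obtained which involves only the distribution of the shape of $A$. For every distribution of $A$, the formula is achievable to within $20h$ bits. If the distribution is invariant under invertible column operations, the capacity exceeds the formula by at most $h\log_2(16(n+1))$ bits, where $n$ is the number of transmitted packets. These bounds hold for all finite commutative chain rings, matrix sizes and packet spaces, and they reduce to the coherent capacity theorem when $h=0$. For any fixed distribution of $A$, the exact limiting loss with respect to the coherent capacity is also found as the free part of the packets grows. Finally, a non-coherent coding scheme with polynomial time complexity is given. For invariant distributions, fixed chain length and packet length $O(n)$, its rate is within $O(n\ln n)$ symbols of the capacity, which can be of order $n^2$.
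\end{abstract}

\section{Introduction}

A \emph{multiplicative matrix channel} (MMC) takes a matrix $\bm X$, whose $n$ rows are packets, and delivers the $m$ rows of
\[
\bm Y=\bm A\bm X,
\]
where the \emph{transfer matrix} $\bm A$ is random and independent of $\bm X$.\footnote{Random objects are set in boldface.} It describes a network that performs linear network coding. When the linear combinations are formed at the physical layer, packets belong to a module over a finite ring rather than to a vector space~\cite{Feng.13}, and the basic case is that of a finite chain ring.

N\'obrega, Feng, Silva and Uch\^oa-Filho~\cite{Source} found the capacity of this channel in the \emph{coherent} scenario, where the receiver knows $\bm A$. If the ring has chain length $s$, the packet space has shape $\lambda$, and $\bm A$ has shape $\bm\rho$, it equals $\sum_i\lambda_i\EV[\bm\rho_{s-1-i}]$. They left open the capacity of the \emph{non-coherent} channel, as well as the design of non-coherent codes for short packets.

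Over finite fields, the non-coherent channel has been studied for uniform invertible transfer matrices~\cite{Silva.10}, uniform matrices~\cite{Jafari.11}, matrices that are uniform given their rank~\cite{Nobrega.13}, and general distributions~\cite{Yang.10,Yang.14}. Over chain rings, the closest work is that of Feng et al.~\cite{Feng.14}, where the transfer matrix is uniform of full rank (and additive errors are allowed). For an arbitrary shape distribution, the best bounds known to us are the coherent capacity and the rate of channel sounding~\cite{Source}. These differ by $n\sum_i\EV[\bm\rho_i]$ symbols, which can be as large as $sn^2$, and sounding requires $\lambda_0\ge n$.

This paper removes the coherence hypothesis from the capacity theorem of~\cite{Source}. We hide from the receiver the top $h$ of the $s$ digits of each entry of $\bm A$. Our main result, Theorem~\ref{thm:main}, determines the capacity to within $O(h\ln(n+1))$ bits when the distribution of $\bm A$ is invariant under invertible column operations. Such invariance is produced by uniform invertible precoding at the source, and it leaves the shape distribution arbitrary. The lower bound needs no invariance, so the theorem also gives, to the same accuracy, the worst-case capacity for each shape distribution. For invariant distributions and $h=s$, the leading term is
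\begin{equation}\label{eq:intro}
\max_{\kappa}\ \sum_{i=0}^{s-1}(\lambda_i-\kappa_i)\EV[\min\{\kappa_i,\bm\rho_{s-1-i}\}],
\end{equation}
where $0\le\kappa_0\le\dots\le\kappa_{s-1}$ are integers with $\kappa_i\le\min\{n,\lambda_i\}$; see Corollary~\ref{cor:closed} for the error term. The main difficulty, absent over fields, is that the output depends on a chain of $s$ submodules, of which the receiver directly sees only the largest. We show that each further member of the chain has at most $16$ bits of conditional entropy, whatever the size of the ring and of the matrices.

There are two further contributions. For any fixed distribution of $\bm A$, Theorem~\ref{thm:long} gives the capacity up to an error exponentially small in $\lambda_0$. Proposition~\ref{prop:code} gives polynomial-time codes that attain~\eqref{eq:intro} up to an explicit loss, without assuming $\lambda_0\ge n$.

Section~\ref{sec:background} collects the algebra we need, and Section~\ref{sec:model} defines the channel. Section~\ref{sec:review} states the two closest earlier theorems. The new results are in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} lists what remains open.

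\section{Background on Finite Chain Rings}\label{sec:background}

The standard facts below can be found in~\cite{Source,Feng.14,Honold.00}. Rings are commutative with identity.

\subsection{Rings, Modules and Shapes}

Let $R$ be a finite chain ring with maximal ideal $\langle\pi\rangle$, let $s$ be the nilpotency index of $\pi$, and let $F=R/\langle\pi\rangle$ have $q$ elements. Logarithms and entropies are to the base $q$ unless indicated otherwise; one bit is thus $\log 2$. Put
\[
\gamma_q=\prod_{j\ge1}(1-q^{-j})^{-1}<4 .
\]
A uniform square matrix over $F$ or $R$ is invertible with probability at least $1/\gamma_q$.

A \emph{shape} is an integer sequence $0\le\mu_0\le\dots\le\mu_{s-1}$. We set $\mu_{-1}=0$ and $|\mu|=\sum_i\mu_i$, write $\preceq$ for the componentwise order, and identify an integer with a constant shape. Every finite $R$-module is isomorphic to $R^\mu=\prod_i\langle\pi^i\rangle^{\mu_i-\mu_{i-1}}$ for exactly one $\mu$, its shape. The number of submodules of $R^\mu$ of shape $\kappa\preceq\mu$ is
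\begin{equation}\label{eq:count}
\gb{\mu}{\kappa}=\prod_{i=0}^{s-1}q^{(\mu_i-\kappa_i)\kappa_{i-1}}\gb{\mu_i-\kappa_{i-1}}{\kappa_i-\kappa_{i-1}}_q\ \ge\ q^{\sum_i\kappa_i(\mu_i-\kappa_i)},
\end{equation}
where the subscript $q$ marks a Gaussian coefficient. There are none if $\kappa\npreceq\mu$. We write $\rank U=\dim_F U/\pi U$. The rank does not increase on passing to a submodule or a quotient.

The shape of $A\in R^{m\times n}$ is the common shape $\rho$ of its column span $\col A$ and its row span. In the Smith decomposition $A=PDQ$, with $P$ and $Q$ invertible, exactly $\rho_i$ diagonal entries of $D$ are of the form $\pi^a$ with $a\le i$. The null space $\nul A$ has shape $n-\rho=(n-\rho_{s-1},\dots,n-\rho_0)$.

The group $\GL_n(R)$ acts transitively on the submodules of $R^n$ of a given shape $\kappa$. The \emph{standard} one is
\begin{equation}\label{eq:standard}
\langle\pi^{b_1}\rangle\times\dots\times\langle\pi^{b_n}\rangle,\qquad 0\le b_1\le\dots\le b_n\le s,\quad |\{j:b_j\le i\}|=\kappa_i\ \ (i<s).
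\end{equation}
The unit vectors of $R^n$ are denoted by $e_1,\dots,e_n$.

\subsection{Chains of Submodules}

Let $R^{n\times\lambda}$ be the set of matrices with $n$ rows, each in $R^\lambda$. We say that column $c$ has \emph{level} $i$ if $\lambda_{i-1}<c\le\lambda_i$; such a column ranges over $\pi^iR^n$. For a chain of modules $\calL=(L_0\supseteq\dots\supseteq L_s=0)$, let $\calL^\lambda=\prod_{i<s}L_i^{\lambda_i-\lambda_{i-1}}$ be the set of matrices whose columns of level $i$ lie in $L_i$. Summation by parts gives
\begin{equation}\label{eq:size}
\log|\calL^\lambda|=\sum_{i=0}^{s-1}\lambda_i\log|L_i/L_{i+1}|.
\end{equation}

A submodule $K\subseteq R^n$ of shape $\kappa$ defines the chain $\calK$ with members $K_i=K\cap\pi^iR^n$. By~\eqref{eq:standard}, $K_i/K_{i+1}$ is an $F$-space of dimension $\kappa_i$. For $A\in R^{m\times n}$, let $\calL(A,K)$ be the chain with members $L_i=AK_i$. Then $\pi L_i\subseteq L_{i+1}$. Since $|L_i|=|K_i|/|K_i\cap\nul A|$, we also have
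\begin{equation}\label{eq:layerdim}
\dim L_i/L_{i+1}=\kappa_i-\nu_i,\qquad\text{where }\nu=\shape(K\cap\nul A).
\end{equation}

\section{Channel Model}\label{sec:model}

Fix positive integers $n,m$, a shape $\lambda$, a distribution $p_{\bm A}$ on $R^{m\times n}$, and an integer $0\le h\le s$. The \emph{MMC with $h$ hidden digits} is the discrete memoryless channel with input $\bm X\in R^{n\times\lambda}$ and output
\[
(\bm A\bm X,\ \pi^h\bm A),
\]
where $\bm A\sim p_{\bm A}$ is independent of $\bm X$. Knowing $\pi^hA$ is the same as knowing $A$ modulo $\pi^{s-h}$. Hence $h=0$ is the coherent channel and $h=s$ is the non-coherent one. We denote the capacity by $C_h$, and put $\bm\rho=\shape\bm A$ and $\ell=\lambda_{s-1}$.

We call $\bm A$ \emph{right-invariant} if $\bm AQ$ has the same distribution as $\bm A$ for every $Q\in\GL_n(R)$. This holds, in particular, whenever matrices of equal shape are equiprobable.

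\section{Review of Known Capacity Results}\label{sec:review}

The theorem to be generalized is the following.

\begin{theorem}[{\cite[Thm.~3]{Source}}]\label{thm:coherent}
For every $p_{\bm A}$, we have $C_0=\sum_{i=0}^{s-1}\lambda_i\EV[\bm\rho_{s-1-i}]$.
\end{theorem}

The model for our non-coherent statement is a finite-field result of N\'obrega, Silva and Uch\^oa-Filho. Related bounds are due to Yang et al.~\cite{Yang.10,Yang.14}.

\begin{theorem}[{\cite[Thm.~5]{Nobrega.13}}]\label{thm:field}
Let $s=1$ and $\ell\ge\max\{n,m\}$, and let $\bm A$ be uniform given its rank. Let $\bm v_k$ be the rank of $\bm AX$ for an input $X$ of rank $k$. Then
\[
0\le C_1-\max_k\EV\left[\log\gb{\ell}{\bm v_k}_q-\log\gb{k}{\bm v_k}_q\right]\le\log(\min\{n,m\}+1).
\]
\end{theorem}

We borrow from these works the ideas of fixing the input rank and of symmetrizing the channel by random precoding. For $s=1$, the expression~\eqref{eq:intro} already appears in~\cite[Thm.~7]{Nobrega.13} and~\cite[Thm.~1]{Yang.10}. Our main theorem is aimed at $s\ge2$ and does not sharpen Theorem~\ref{thm:field}.

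\section{The MMC with Hidden Digits}\label{sec:results}

\subsection{Channel Capacity}

Let $\calS_h$ be the set of shapes $\kappa$ with $\kappa_i\le\min\{n,\lambda_i\}$ for $i<h$ and $\kappa_i=n$ for $i\ge h$. Given a matrix $A$ of shape $\rho$ and a uniform submodule $\bm K\subseteq R^n$ of shape $\kappa$, define
\[
\tau_i(\kappa,\rho)=\kappa_i-\EV[\bm\nu_i],\qquad\bm\nu=\shape(\bm K\cap\nul A).
\]
These numbers can be computed from $q,n,\kappa,\rho$ alone. Indeed, counting in two ways the expected number of submodules of shape $\mu$ in $\bm K\cap\nul A$ gives the unitriangular system
\[
\sum_{\mu\preceq\nu\preceq\kappa}\gb{\nu}{\mu}\Pr[\bm\nu=\nu]=\gb{\kappa}{\mu}\gb{n-\rho}{\mu}\Big/\gb{n}{\mu},\qquad\mu\preceq\kappa .
\]
Set
\[
\Phi_h(\kappa)=\sum_{i<h}(\lambda_i-\kappa_i)\EV[\tau_i(\kappa,\bm\rho)]+\sum_{i\ge h}\lambda_i\EV[\bm\rho_{s-1-i}],
\qquad
\Phi_h^*=\max_{\kappa\in\calS_h}\Phi_h(\kappa).
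\]

\begin{theorem}\label{thm:main}
Let $R$, $n$, $m$, $\lambda$ and $0\le h\le s$ be arbitrary. For every $p_{\bm A}$,
\[
C_h\ge\Phi_h^*-20h\log2 .
\]
If $\bm A$ is right-invariant, then also
\[
C_h\le\Phi_h^*+4h\log2+\log\binom{\min\{n,\ell\}+h}{h}.
\]
In particular, the least capacity among all transfer matrices with a given shape distribution lies between these two bounds.
\end{theorem}

For $h=0$ both error terms vanish, and $\Phi_0^*$ is the expression in Theorem~\ref{thm:coherent}. At the cost of some accuracy, the numbers $\tau_i$ can be eliminated. Define
\[
\Psi_h=\max_{\kappa\in\calS_h}\sum_{i<h}(\lambda_i-\kappa_i)\EV[\min\{\kappa_i,\bm\rho_{s-1-i}\}]+\sum_{i\ge h}\lambda_i\EV[\bm\rho_{s-1-i}].
\]

\begin{corollary}\label{cor:closed}
If $\bm A$ is right-invariant, then
\[
-\frac{q\,|\lambda|}{(q-1)^2}-20h\log2\ \le\ C_h-\Psi_h\ \le\ h\log(16(n+1)).
\]
Thus $C_h-\Psi_h\to0$ as $q\to\infty$ with $n,s,\lambda$ fixed. Also, $C_h=\Psi_h+O(n)$ when $s$ is fixed and $\ell=O(n)$, uniformly in $q$, $m$ and the shape distribution.
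\end{corollary}

\begin{example}
Let $R=\mathbb Z_4$, $n=m=4k$ and $\lambda=(8k,8k)$, and let $\bm A$ be uniform among the matrices of shape $(2k,4k)$. Then
\[
C_0=48k^2,\qquad C_1=32k^2+O(k),\qquad C_2=25k^2+O(k).
\]
For $C_2$, we maximize $(8k-\kappa_0)\kappa_0+(8k-\kappa_1)\min\{\kappa_1,2k\}$ subject to $\kappa_0\le\kappa_1\le4k$. The first term increases with $\kappa_0$, so $\kappa_0=\kappa_1$, and the best value is $3k$. Channel sounding achieves $24k^2$. Two separate non-coherent binary channels of ranks $4k$ and $2k$ would achieve $16k^2+12k^2=28k^2$, up to $O(k)$. So the coherent capacity is a sum of capacities over the residue field, but the non-coherent capacity is not: the layers are coupled by the order of the $\kappa_i$.
\end{example}

\begin{example}
An error term of order $h$ bits cannot be avoided in the upper bound. Let $h=s\le n=m$ and $\lambda_i=2i+1$, and let $\bm A$ be uniform on $\GL_n(R)$. Then $\tau_i=\kappa_i$, and $\Phi_s$ is maximized by all $2^s$ shapes with $\kappa_i\in\{i,i+1\}$. The row span of the input is received without error, so~\eqref{eq:count} gives $C_s\ge\Phi_s^*+s\log2$.
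\end{example}

The proof of Theorem~\ref{thm:main} rests on three lemmas. The first traps $L_{i+1}$ between two submodules built from $L_i$. For a finite module $L$, consider the increasing chain
\[
S_t(L)=\pi L+\{y\in L:\pi^ty=0\},\qquad0\le t\le s,
\]
which runs from $\pi L$ to $L$. Write $\codim S=\dim L/S$ when $\pi L\subseteq S\subseteq L$. Multiplication by $\pi^t$ identifies $L/S_t(L)$ with $\pi^tL/\pi^{t+1}L$, so $\codim S_t(L)=\rank\pi^tL$. For integers $u,w\ge0$, let
\begin{itemize}
\item $S^+(L,u)$ be the largest $S_t(L)$ of codimension at least $\min\{u,\rank L\}$;
\item $S^-(L,w)$ be the smallest $S_t(L)$ of codimension at most $w$.
\end{itemize}

Fix a Smith decomposition $A=PDQ$ for each matrix $A$. Given $K$ of shape $\kappa$ and $i<s$, let
\[
V_i=\{\bar x:x\in QK_i\}\subseteq F^n,\qquad\text{where }\bar x=\pi^{-i}x\bmod\pi .
\]
This space has dimension $\kappa_i$. Let $u_i$ be the largest $u$ such that $V_i$ projects onto the first $u$ coordinates, and let $w_i$ be the smallest $w$ such that its projection to the first $w$ coordinates is injective. Clearly $u_i\le\kappa_i\le w_i$.

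\begin{lemma}\label{lem:sandwich}
Let $\calL=\calL(A,K)$, $\rho=\shape A$ and $r=\rho_{s-1-i}$. Then $\rank L_i\le r$ and, for every $0\le u\le u_i$,
\[
S^-(L_i,w_i)\subseteq L_{i+1}\subseteq S^+(L_i,u),\qquad\codim S^+(L_i,u)\ge\min\{u,r\}.
\]
Moreover, $\dim S^+(L_i,u)/S^-(L_i,w_i)\le w_i-u$.
\end{lemma}

\begin{proof}
The claims are unaffected by an isomorphism of $\col A$. Replacing $K$ by $QK$, we may therefore assume that $A=\diag(\pi^{a_1},\dots,\pi^{a_n})$ with $0\le a_1\le\dots\le a_n\le s$. Note that $a_j+i<s$ exactly when $j\le r$. So $L_i$ is supported on the first $r$ coordinates, and $\rank L_i\le r$.

Let $v=\min\{u,r\}$. We first find $t$ with $L_{i+1}\subseteq S_t(L_i)$ and $\codim S_t(L_i)\ge v$. If $v=0$, take $t=s$. Otherwise take $t=s-1-i-a_v$. By Nakayama's lemma, $K_i$ projects onto $\pi^iR^v$ in the first $v$ coordinates. Hence, for $x\in K_{i+1}$, there is $x'\in K_i$ such that $x-\pi x'$ vanishes in these coordinates. For $j>v$, coordinate $j$ of $A(x-\pi x')$ is a multiple of $\pi^{a_j+i+1}$, and so is killed by $\pi^t$. Thus $Ax\in S_t(L_i)$. Also, $\pi^tL_i$ projects onto $\prod_{j\le v}\langle\pi^{t+a_j+i}\rangle$, all of whose factors are non-zero, so $\rank\pi^tL_i\ge v$.

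It follows that $v\le\rank L_i\le r$, whence $\min\{u,\rank L_i\}=v$. Therefore $S^+(L_i,u)$ contains $S_t(L_i)$ and has codimension at least $v$.

Let $w=w_i$. We next find $t$ with $S_t(L_i)\subseteq L_{i+1}$ and $\codim S_t(L_i)\le w$. If $w\ge r$, take $t=0$. If $w=0$, then $K_i=K_{i+1}$, and we take $t=s$. Otherwise take $t=s-1-i-a_w$. Suppose that $x\in K_i$ and that $\pi^tAx$ vanishes in the first $w$ coordinates. Since $t+a_j+i<s$ for $j\le w$, the first $w$ coordinates of $\bar x$ vanish. By the choice of $w$ we get $\bar x=0$, that is, $x\in K_{i+1}$. Since $t+a_j+i+1\ge s$ for $j>w$, it follows that $\pi^tAx=0$. The first conclusion shows that $S_t(L_i)\subseteq L_{i+1}$. The second shows that $\pi^tL_i$ embeds in $R^w$, so $\codim S_t(L_i)\le w$. Hence $S^-(L_i,w)\subseteq S_t(L_i)\subseteq L_{i+1}$.

Finally, the codimensions of $S^-(L_i,w)$ and $S^+(L_i,u)$ differ by at most $\min\{w,\rank L_i\}-\min\{u,\rank L_i\}\le w-u$.
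\end{proof}

For a random submodule, the gap $w_i-u_i$ is small.

\begin{lemma}\label{lem:chain}
For all shapes $\kappa\preceq n$ and $\rho\preceq\min\{n,m\}$,
\begin{equation}\label{eq:tau}
0\le\min\{\kappa_i,\rho_{s-1-i}\}-\tau_i(\kappa,\rho)\le\frac{q}{(q-1)^2}.
\end{equation}
If $\bm A$ is right-invariant and $K$ has shape $\kappa$, then the distribution of $\bm\calL=\calL(\bm A,K)$ depends on $K$ only through $\kappa$, and
\[
\EV[\dim\bm L_i/\bm L_{i+1}]=\EV[\tau_i(\kappa,\bm\rho)],\qquad H(\bm L_{i+1}\mid\bm L_i)\le16\log2 .
\]
\end{lemma}

\begin{proof}
Let $\bm T$ be uniform on $\GL_n(R)$ and independent of $\bm A$. By invariance, $\bm\calL$ has the distribution of $\calL(\bm A\bm T,K)=\calL(\bm A,\bm TK)$. We may thus replace $K$ by an independent uniform submodule of shape $\kappa$. This proves the claim about the distribution and, by~\eqref{eq:layerdim}, the claim about the mean.

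For each value of $\bm A$, the space $\bm V_i$ is now a uniform subspace of dimension $\kappa_i$. Put $\bm\xi=\kappa_i-\bm u_i$ and $\bm\xi'=\bm w_i-\kappa_i$. Summing the tail bounds of Lemma~\ref{lem:tails} in the Appendix gives
\[
\EV[\bm\xi]\le\frac{q}{(q-1)^2}\le2,\qquad\EV[\bm\xi^2]\le\frac{q(q+1)}{(q-1)^3}\le\frac6{\log_2q},
\]
and likewise for $\bm\xi'$. By Lemma~\ref{lem:sandwich} and~\eqref{eq:layerdim}, $\dim L_i/L_{i+1}$ lies between $\min\{u_i,\rho_{s-1-i}\}$ and $\min\{\kappa_i,\rho_{s-1-i}\}$. This proves~\eqref{eq:tau}.

Unary coding shows that each of $\bm\xi$ and $\bm\xi'$ has entropy at most $3$ bits. Given these two variables and $\bm L_i$, Lemma~\ref{lem:sandwich} shows that $\bm L_{i+1}$ is specified by a subspace of a known space of dimension at most $\bm d=\bm\xi+\bm\xi'$. Counting echelon forms, $F^d$ has at most $2^dq^{d^2/4}$ subspaces. Since $\bm d^2/4\le(\bm\xi^2+\bm\xi'^2)/2$, the conditional entropy is at most $3+3+4+6=16$ bits.
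\end{proof}

The third lemma measures the randomness that the channel adds to a fixed input. We use the following observation. If $\bm Z$ is a uniform element of a finite abelian group, conditioned on an event of probability at least $\alpha$, and $f$ is a homomorphism with image $U$, then
\begin{equation}\label{eq:cond}
H(f(\bm Z))\ge\log|U|+\log\alpha,
\end{equation}
because no value of $f(\bm Z)$ has probability above $1/(\alpha|U|)$. We write $A|_K$ for the restriction of the map $x\mapsto Ax$ to $K$.

\begin{lemma}\label{lem:restriction}
Let $\bm A$ be right-invariant, let $K$ have shape $\kappa\in\calS_h$, and let $\bm\calL=\calL(\bm A,K)$. Then
\[
0\le H(\bm\calL)+\sum_i\kappa_i\EV[\tau_i(\kappa,\bm\rho)]-H(\bm A|_K)\le(h+1)\log\gamma_q .
\]
\end{lemma}

\begin{proof}
We may take $K$ standard, so that all $b_j\le h$ in~\eqref{eq:standard}. The map $A|_K$ determines $\calL$, and it is described by the tuple $(A\pi^{b_j}e_j)_{j:\,b_j<s}\in\calL^\kappa$. The first inequality now follows from~\eqref{eq:size} and Lemma~\ref{lem:chain}.

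Let $\calE$ be the additive group of $n\times n$ matrices whose $(k,j)$ entry lies in $\langle\pi^{\max\{b_k-b_j,0\}}\rangle$. For a uniform $T\in\calE$, the vectors $T\pi^{b_j}e_j$ are independent and uniform on $K_{b_j}$. Thus, for fixed $A$, the homomorphism $T\mapsto(AT)|_K$ has image $\calL^\kappa$. Modulo $\pi$, a uniform element of $\calE$ is block triangular, with at most $h+1$ independent uniform diagonal blocks. It is therefore invertible with probability at least $\gamma_q^{-(h+1)}$.

Let $\bm T$ be uniform among the invertible elements of $\calE$, independently of $\bm A$. It maps each $K_i$ onto itself. So $\bm A\bm T$ has the same chain $\bm\calL$ as $\bm A$, and it also has the same distribution. By~\eqref{eq:cond},
\[
H(\bm A|_K\mid\bm\calL)=H((\bm A\bm T)|_K\mid\bm\calL)\ge H((\bm A\bm T)|_K\mid\bm A)\ge\EV[\log|\bm\calL^\kappa|]-(h+1)\log\gamma_q,
\]
which is the second inequality.
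\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $h=0$ is Theorem~\ref{thm:coherent}. Let $h\ge1$, so that $(h+1)\log\gamma_q\le4h\log2$.

We treat the side information as the response to $n$ extra input columns of level $h$. Put $\tilde X=[X\ \ \pi^hI]$, so that the output is $\tilde Y=A\tilde X$; the extra columns are omitted if $h=s$. Up to the order of the columns, $\tilde X\in R^{n\times\tilde\lambda}$, where $\tilde\lambda_i=\lambda_i$ for $i<h$ and $\tilde\lambda_i=\lambda_i+n$ for $i\ge h$. The module $K=\col\tilde X=\col X+\pi^hR^n$ has its shape in $\calS_h$, by the Smith decomposition of $X$ and the relation $\shape X\preceq\lambda$. For a fixed input, $\tilde Y$ and $A|_K$ determine each other. For any $K$ of shape $\kappa\in\calS_h$ and $i\ge h$, we have $L_i=\pi^i\col A$, and hence $\tau_i(\kappa,\rho)=\rho_{s-1-i}$. Consequently,
\[
\Phi_h(\kappa)=\sum_{i=0}^{s-1}(\tilde\lambda_i-\kappa_i)\EV[\tau_i(\kappa,\bm\rho)].
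\]

\smallskip\textit{Step 1: Upper bound.}
Let $\bm A$ be right-invariant and $\bm X$ arbitrary. Put $\bm K=\col\tilde{\bm X}$, $\bm\kappa=\shape\bm K$ and $\bm\calL=\calL(\bm A,\bm K)$. Since $\tilde{\bm Y}\in\bm\calL^{\tilde\lambda}$,
\[
H(\tilde{\bm Y})\le H(\bm\calL)+\sum_i\tilde\lambda_i\EV[\tau_i(\bm\kappa,\bm\rho)].
\]
By Lemma~\ref{lem:restriction},
\[
H(\tilde{\bm Y}\mid\bm X)\ge H(\bm\calL\mid\bm X)+\sum_i\EV[\bm\kappa_i\tau_i(\bm\kappa,\bm\rho)]-4h\log2 .
\]
By Lemma~\ref{lem:chain}, $\bm X\to\bm\kappa\to\bm\calL$ is a Markov chain, so $I(\bm X;\bm\calL)\le\log|\calS_h|$. Subtracting,
\begin{equation}\label{eq:converse}
I(\bm X;\tilde{\bm Y})\le\EV[\Phi_h(\bm\kappa)]+4h\log2+\log|\calS_h| .
\end{equation}
A member of $\calS_h$ is given by $h$ non-decreasing integers between $0$ and $\min\{n,\ell\}$. This proves the upper bound.

\smallskip\textit{Step 2: Lower bound for right-invariant $\bm A$.}
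Fix $\kappa\in\calS_h$, and let $K$ be the standard submodule of that shape. Let $\bm X'$ be uniform on $\calK^\lambda$, conditioned on $\col\bm X'+\pi^hR^n=K$. Let $\bm T$ be independent and uniform on $\GL_n(R)$, and send $\bm X=\bm T^{-1}\bm X'$. Then
\[
\tilde{\bm Y}=\bm B\bm Z,\qquad\bm B=\bm A\bm T^{-1},\qquad\bm Z=[\bm X'\ \ \pi^h\bm T].
\]
By invariance, $\bm B$ is distributed as $\bm A$ and is independent of $(\bm X',\bm T)$. By Lemma~\ref{lem:generate} in the Appendix, $\bm Z$ is a uniform element of $\calK^{\tilde\lambda}$ conditioned on an event of probability at least $\gamma_q^{-(h+1)}$; the extra factor $\gamma_q^{-1}$ accounts for the invertibility of $\bm T$.

Let $\bm\calL=\calL(\bm B,K)$. Since $\col\bm Z=K$, the module $\bm L_0=\col\tilde{\bm Y}$ is a function of $\tilde{\bm Y}$, and also a function of $\bm B$. Using~\eqref{eq:cond},
\[
H(\tilde{\bm Y})\ge H(\bm L_0)+H(\tilde{\bm Y}\mid\bm B)\ge H(\bm L_0)+\sum_i\tilde\lambda_i\EV[\tau_i(\kappa,\bm\rho)]-4h\log2 .
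\]
The module $\col\tilde{\bm X}=\bm T^{-1}K$ always has shape $\kappa$. So Lemmas~\ref{lem:chain} and~\ref{lem:restriction} give
\[
H(\tilde{\bm Y}\mid\bm X)\le H(\bm\calL)+\sum_i\kappa_i\EV[\tau_i(\kappa,\bm\rho)].
\]
Hence $I(\bm X;\tilde{\bm Y})\ge\Phi_h(\kappa)-4h\log2-H(\bm\calL\mid\bm L_0)$. For $i\ge h$ we have $\bm L_{i+1}=\pi\bm L_i$. Therefore Lemma~\ref{lem:chain} yields
\[
H(\bm\calL\mid\bm L_0)\le\sum_{i<h}H(\bm L_{i+1}\mid\bm L_i)\le16h\log2,
\]
as required.

\smallskip\textit{Step 3: Lower bound for arbitrary $\bm A$.}
Let $\bm Q$ be independent and uniform on $\GL_n(R)$. The matrix $\bm A\bm Q$ is right-invariant and has shape $\bm\rho$. For any $\bm X$ independent of $(\bm A,\bm Q)$,
\[
C_h\ge I(\bm Q\bm X;\bm A\bm Q\bm X,\pi^h\bm A\mid\bm Q)=I(\bm X;\bm A\bm Q\bm X,\pi^h\bm A,\bm Q)\ge I(\bm X;\bm A\bm Q\bm X,\pi^h\bm A\bm Q).
\]
Step 2, applied to $\bm A\bm Q$, completes the proof.
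\end{proof}

Corollary~\ref{cor:closed} follows from the theorem, from~\eqref{eq:tau}, and from $\binom{n+h}{h}\le(n+1)^h$.

\subsection{Long Packets and Arbitrary Transfer Matrices}

For long packets, invariance can be dropped and the additive constant can be found exactly. Call a submodule $K$ \emph{sufficient} if $\pi^hR^n\subseteq K\subseteq R^n$ and $\bm AK=\col\bm A$ with probability one. The module $R^n$ is always sufficient. Define
\[
\Delta_h=\min_{K\text{ sufficient}}H(\bm A|_K\mid\col\bm A,\pi^h\bm A).
\]

\begin{theorem}\label{thm:long}
Fix $R$, $n$, $m$, $h$ and any $p_{\bm A}$, and let $p$ be the least positive value of $p_{\bm A}$. As $\lambda_0\to\infty$, uniformly in the other entries of $\lambda$,
\[
C_h=\sum_{i=0}^{s-1}\lambda_i\EV[\bm\rho_{s-1-i}]-\Delta_h+O(\lambda_0q^{-p\lambda_0}).
\]
\end{theorem}

\begin{proof}
Put $\bm M=\col\bm A$ and $\bm A'=\pi^h\bm A$, and let $\bm\calM$ be the chain with members $\pi^i\bm M$. By~\eqref{eq:size}, $\EV[\log|\bm\calM^\lambda|]=C_0$. Every $K$ satisfies $\pi^iAK\subseteq AK_i\subseteq\pi^i\col A$. Hence $\calL(\bm A,K)=\bm\calM$ when $K$ is sufficient.

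For the lower bound, let $K$ attain $\Delta_h$, and let $\bm X$ be uniform on $\calK^\lambda$. Given $\bm A$, the matrix $\bm Y=\bm A\bm X$ is uniform on $\bm\calM^\lambda$. Therefore
\[
H(\bm Y,\bm A')=C_0+H(\bm M,\bm A')-H(\bm M\mid\bm Y,\bm A').
\]
The map $\bm A|_K$ determines $(\bm M,\bm A')$ and, together with $\bm X$, the output. So
\[
H(\bm Y,\bm A'\mid\bm X)\le H(\bm A|_K)=H(\bm M,\bm A')+\Delta_h.
\]
The module $\bm M$ has at most $q^n$ maximal submodules, each of index $q$. Thus the first $\lambda_0$ columns of $\bm Y$ generate it except with probability at most $q^{n-\lambda_0}$. Fano's inequality gives $H(\bm M\mid\bm Y)=O(\lambda_0q^{-\lambda_0})$, which proves the lower bound.

For the upper bound, recall that the capacity is at most $\max_XD(p_{\bm Y,\bm A'|X}\,\|\,\omega)$ for any output distribution $\omega$~\cite{Csiszar.11}. Let $\omega_0$ be the output distribution of the preceding paragraph. Let $N_0$ be the number of pairs $(\calL,A')$, where $A'\in R^{m\times n}$ and $\calL$ is a chain with $L_i\subseteq\pi^iR^m$. Let $\omega_1$ be obtained by choosing such a pair uniformly and then choosing $Y$ uniformly in $\calL^\lambda$. Take
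\[
\omega=(1-\epsilon)\omega_0+\epsilon\omega_1,\qquad\epsilon=N_0q^{\Delta_h-p\lambda_0},
\]
where $\epsilon<1$ for large $\lambda_0$.

Fix $X$, and put $K=\col X+\pi^hR^n$. The output entropy given $X$ is $H(\bm A|_K)$. If $K$ is sufficient, we use $\omega_0(Y,A')\ge\Pr[\bm M=M,\bm A'=A']/|\calM^\lambda|$, valid for $Y\in\calM^\lambda$. The divergence is then at most
\[
C_0+H(\bm M,\bm A')-H(\bm A|_K)-\log(1-\epsilon)\le C_0-\Delta_h-\log(1-\epsilon).
\]
If $K$ is not sufficient, then $\bm AK$ is a proper submodule of $\bm M$ with probability at least $p$. Hence $\EV[\log|\calL(\bm A,K)^\lambda|]\le C_0-p\lambda_0$. Using $\omega_1$, the divergence is at most $C_0-p\lambda_0+\log(N_0/\epsilon)=C_0-\Delta_h$.
\end{proof}

For instance, if $\bm A$ is injective with positive probability, then only $R^n$ is sufficient, and the limiting loss of the non-coherent channel is $H(\bm A\mid\col\bm A)$.

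\subsection{Coding Scheme}

We now take $h=s$ and construct codes for packets of any length. The inputs follow the pattern of the principal row canonical forms of~\cite{Feng.14}. Decoding proceeds one digit at a time, as in~\cite{Source}, and the component codes are random linear codes, as in~\cite{Yang.10}. The new ingredient is Lemma~\ref{lem:sandwich}, which lets the decoder discard the interference from higher digits without knowing $\bm A$.

\begin{proposition}\label{prop:code}
Let $p_{\bm A}$ be arbitrary, $N\ge1$ and $0<\epsilon<1$. Put
\[
z=\lceil\log(3sN/\epsilon)\rceil,\qquad\eta=n\sqrt{\ln(3s/\epsilon)/(2N)}.
\]
There is a code of length $N$ for the non-coherent MMC with average error probability at most $\epsilon$ and rate at least
\[
\Psi_s-|\lambda|(z+\eta)-s(z+1)/N.
\]
Encoding and decoding take a number of operations in $R$ polynomial in $n,m,\ell,s,N$. The code is drawn from a random ensemble that depends on $p_{\bm A}$ only through the distribution of $\bm\rho$.
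\end{proposition}

\subsubsection{Codebook}
Let $\kappa$ attain $\Psi_s$, and let $K$ be as in~\eqref{eq:standard}. Put $\sigma_i=\EV[\min\{\kappa_i,\bm\rho_{s-1-i}\}]$ and
\[
k_i=\max\{0,\lfloor N(\lambda_i-\kappa_i)(\sigma_i-z-\eta)\rfloor-z\}.
\]
The $i$th component code is a uniformly chosen linear map from $F^{k_i}$ to $(F^{\kappa_i\times(\lambda_i-\kappa_i)})^N$.

In one channel use, let $U_i$ be the block produced by this code. Lift its entries to $R$, and place them in rows $1,\dots,\kappa_i$ and columns $\kappa_i+1,\dots,\lambda_i$ of an otherwise zero $n\times\ell$ matrix $W_i$. Let $J$ be the $n\times\ell$ matrix with $\pi^{b_j}$ in position $(j,j)$ for $j\le\kappa_{s-1}$, and zeros elsewhere. Define
\[
X_i=J+\sum_{k\ge i}\pi^kW_k .
\]
Since $\kappa\preceq\lambda$, we have $X_0\in R^{n\times\lambda}$. The encoder sends $TX_0$, where the precoders $T\in\GL_n(R)$ are chosen uniformly and independently for the $N$ uses. Write $B=AT$, $\calL=\calL(B,K)=\calL(A,TK)$ and $Y_i=BX_i$.

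\subsubsection{Decoding}
At stage $i$, the decoder holds $Y_i$ for every use; $Y_0$ is the channel output.

\smallskip\textit{Step 1.} For $j\le\kappa_i$, column $j$ of $X_i$ is $\pi^{b_j}e_j$. Multiplying column $j$ of $Y_i$ by $\pi^{i-b_j}$, the decoder obtains the matrix $G_i$ with columns $\pi^iBe_j$, $j\le\kappa_i$.

\smallskip\textit{Step 2.} The vectors $\pi^ie_j$, $j\le\kappa_i$, together with the columns $c>\kappa_i$ of $X_i$, generate $K_i$. Indeed, they all lie in $K_i$, and for $\kappa_i<c\le\kappa_{s-1}$ column $c$ is $\pi^{b_c}e_c$ plus a combination of the generators $\pi^{\max\{i,b_j\}}e_j$ with $j<c$. The decoder thus knows generators of $L_i$. From their Smith decomposition it computes
\[
S=S^+(L_i,\max\{\kappa_i-z,0\})
\]
and the quotient map $L_i\to L_i/S$.

\smallskip\textit{Step 3.} Modulo $L_{i+1}$, columns $\kappa_i+1,\dots,\lambda_i$ of $Y_i$ equal $G_iU_i$. The decoder reduces these columns and $G_i$ modulo $S$, collects the resulting $F$-linear equations from all $N$ uses, and solves for the $i$th message. It then computes $\pi^iBW_i$ from $G_i$ and subtracts it, obtaining $Y_{i+1}$.

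\begin{proof}[Proof of Proposition~\ref{prop:code}]
The rate is $\sum_ik_i/N$, which satisfies the stated bound. All steps consist of matrix products, Smith decompositions and Gaussian elimination, of polynomial size.

Consider the integers $u_i$ attached to the pair $(A,TK)$. By Lemma~\ref{lem:tails}, we have $u_i\ge\kappa_i-z$ for all $i$ and all uses, except with probability at most $sNq^{-z}\le\epsilon/3$. In that event, Lemma~\ref{lem:sandwich} gives $L_{i+1}\subseteq S$, so the equations of Step 3 are correct. The columns of $G_i$ span $L_i/L_{i+1}$, and hence $L_i/S$. By the same lemma, each use therefore supplies at least
\[
(\lambda_i-\kappa_i)(\min\{\kappa_i,\rho_{s-1-i}\}-z)
\]
independent equations on its block $U_i$.

By Hoeffding's inequality, except with probability at most $se^{-2N\eta^2/n^2}=\epsilon/3$, the average of $\min\{\kappa_i,\rho_{s-1-i}\}$ over the uses is at least $\sigma_i-\eta$ for every $i$. Each stage with $k_i>0$ then has at least $k_i+z$ independent equations on its codeword. If the earlier stages are correct, the coefficients of these equations are functions of the matrices $B$ alone, which are independent of the component codes. Thus the probability that the $i$th code maps some non-zero message to a solution of the homogeneous system is at most $q^{k_i}q^{-k_i-z}\le\epsilon/(3s)$.

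The error probability averaged over the ensemble is therefore at most $\epsilon$, and some member of the ensemble meets this bound.
\end{proof}

Suppose that $s$ is fixed, $\ell=O(n)$, and $\bm A$ is right-invariant. Take $\epsilon=1/n$ and $N=\lceil n^2\ln(3sn)\rceil$. By Corollary~\ref{cor:closed}, the rate is at least $C_s-O(n\ln n)$. Its ratio to the capacity tends to one whenever $C_s/(n\ln n)\to\infty$, as in the first example above.

\subsection{Extension to Principal Ideal Rings}

A finite principal ideal ring $R$ is a product of chain rings, and packets and transfer matrices split into components accordingly. Theorem~\ref{thm:main} then holds with each bound replaced by the sum of the bounds for the components, even if the components of $\bm A$ are dependent. For the lower bound, use the components separately. For the upper bound, reveal to the receiver the orbit of the right-invariant matrix $\bm A$ under right multiplication by $\GL_n(R)$. Given the orbit, the components of $\bm A$ are independent and right-invariant. The conditional mutual information is thus at most the sum of the right-hand sides of~\eqref{eq:converse}. These are affine in the shape distributions, so averaging over the orbit gives the claim.

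\section{Conclusion}\label{sec:conclusion}

The coherent capacity formula over a finite chain ring is the case $h=0$ of a formula that covers every number $h$ of hidden digits. For right-invariant transfer matrices, this formula is accurate to $O(h\ln(n+1))$ bits for all parameters, and it shows that the layers of the non-coherent channel cannot be optimized separately. For any fixed transfer matrix distribution, the loss caused by the hidden digits tends to an explicit conditional entropy as $\lambda_0$ grows.

We have not determined the exact capacity for short packets, nor whether the dependence on $n$ can be removed from the upper bound in Theorem~\ref{thm:main}. It would also be desirable to reduce the loss of the coding scheme to the $O(s)$ bits of the lower bound.

\appendices
\section{Auxiliary Results}

\begin{lemma}\label{lem:tails}
Let $\bm V$ be a uniform $k$-dimensional subspace of $F^n$. Let $\bm u$ be the largest number of initial coordinates onto which it projects, and let $\bm w$ be the smallest number of initial coordinates into which it projects injectively. For $d\ge1$, both $\Pr[k-\bm u\ge d]$ and $\Pr[\bm w-k\ge d]$ are at most $q^{1-d}/(q-1)$.
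\end{lemma}

\begin{proof}
If $k-\bm u\ge d$, some non-zero functional of the first $k-d+1$ coordinates vanishes on $\bm V$. Up to scalars there are fewer than $q^{k-d+1}/(q-1)$ of them, and each vanishes on $\bm V$ with probability $(q^{n-k}-1)/(q^n-1)\le q^{-k}$.

If $\bm w-k\ge d$, then $\bm V$ contains a line supported on the last $n-k-d+1$ coordinates. There are fewer than $q^{n-k-d+1}/(q-1)$ such lines, and each lies in $\bm V$ with probability $(q^k-1)/(q^n-1)\le q^{k-n}$.
\end{proof}

\begin{lemma}\label{lem:generate}
Let $h\ge1$, let $K$ be the standard submodule of shape $\kappa\in\calS_h$, and let $\bm X$ be uniform on $\calK^\lambda$. Then $\Pr[\col\bm X+\pi^hR^n=K]\ge\gamma_q^{-h}$.
\end{lemma}

\begin{proof}
The map $x\mapsto(\pi^{-b_j}x_j\bmod\pi)_{j\le\kappa_{h-1}}$ identifies $K/(\pi K+\pi^hR^n)$ with $F^{\kappa_{h-1}}$. Apply it to the columns of $\bm X$. By Nakayama's lemma, the event in question is that the resulting matrix has full row rank. Its rows are independent, and row $j$ is uniform among the vectors supported on the first $\lambda_{b_j}$ coordinates. These supports increase with $j$, so the probability equals
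\[
\prod_{j=1}^{\kappa_{h-1}}\bigl(1-q^{\,j-1-\lambda_{b_j}}\bigr).
\]
Since $j\le\kappa_{b_j}\le\lambda_{b_j}$, the exponents belonging to one value of $b_j$ are distinct negative integers. Each of the at most $h$ values thus contributes a factor of at least $1/\gamma_q$.
\end{proof}

\end{document}
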